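\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}

\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{Structure-Preserving Eigenvalue Shifts: Horn Inequalities for Even
Jordan Blocks and NP-Completeness in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A structure-preserving shift of a real eigenvalue of an $H$-selfadjoint matrix,
or of an imaginary eigenvalue of a complex Hamiltonian matrix, can be made to
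keep a given invariant Lagrangian subspace. We ask how the Jordan form on this
subspace is related to the Jordan form and sign characteristic of the whole
matrix, and we prove a dichotomy. If all Jordan blocks have even size, with
sizes $2\alpha$ for the positive blocks and $2\beta$ for the negative ones,
then a Jordan type $\mu$ occurs on an invariant Lagrangian subspace if and only
if $(\alpha,\beta,\mu)$ satisfies Horn's conditions for the eigenvalues of a sum
of Hermitian matrices. This is decidable in polynomial time. If odd blocks are
allowed, the question is NP-complete, even when the block sizes are written in
unary. Both results come from a hive theorem for the congruence $B^*PB=Q$ over
a discrete valuation ring. That theorem also determines the possible Smith
forms of $B^*PB$ for Hermitian $P$ over an unramified quadratic extension of
$p$-adic fields with $p$ odd. The corresponding decision problem is again
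NP-complete.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Shifting an unwanted eigenvalue by a perturbation of low rank goes back to
Brauer~\cite{Brauer}. The device is particularly useful for algebraic Riccati
equations. Their solutions are invariant subspaces, and in the critical case
such a subspace contains only a part of a Jordan chain. With this application
in view, Chiang and Lin~\cite{CL} studied the shift
\begin{equation}\label{eq:shift}
\widehat A=A+(\omega_1-\omega_0)(VR^*+LU^*),\qquad R^*V=U^*L=I,
\end{equation}
where $V$ and $U$ hold the first halves of a right and a left Jordan chain for
the eigenvalue $\omega_0$. They asked for the possible Jordan forms of
$\widehat A$, and considered one Jordan block and no matrix structure.

For several blocks and no structure, this is a case of Carlson's problem, whose
solution is classical; see~\cite{Klein,Fulton}. The \emph{type} of a nilpotent
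matrix is the partition formed by the sizes of its Jordan blocks. We write
$s_\lambda$, $s_{\lambda/\nu}$ and $c^\lambda_{\mu\nu}$ for Schur functions,
skew Schur functions and Littlewood--Richardson coefficients.

\begin{Theorem}{\bf (Green, Klein).}\label{thm:GK}
A nilpotent matrix of type $\lambda$ has an invariant subspace of type $\mu$
with quotient of type $\nu$ if and only if $c^\lambda_{\mu\nu}>0$.
\end{Theorem}

By the work of Klyachko~\cite{Kly} and Knutson and Tao~\cite{KT}, this
condition is equivalent to \emph{Horn's conditions}, namely
$|\lambda|=|\mu|+|\nu|$ together with Horn's linear inequalities. In particular
it is \emph{saturated}: $c^{2\lambda}_{2\mu,2\nu}>0$ if and only if
$c^\lambda_{\mu\nu}>0$. It can be tested in time polynomial in the binary
length of the data~\cite{DM}.

To see what changes under structure, let $\FF$ be $\RR$ or $\CC$, let $H=H^*$
be invertible, and let $A$ be $H$-selfadjoint, that is, $HA=A^*H$. This covers
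complex Hamiltonian matrices: with
$J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, a matrix
$\mathcal H$ is Hamiltonian exactly when $\mathrm i\mathcal H$ is
$\mathrm iJ$-selfadjoint. A subspace $\LL$ is \emph{neutral} if
$\LL\subseteq\LL^\perp$ for the form $x^*Hy$, and \emph{Lagrangian} if
$\LL=\LL^\perp$. Restrict $A$ to the root subspace of a real eigenvalue
$\omega_0$, and let the columns of $V$ span an invariant Lagrangian subspace.
In a suitable basis,
\[
H=\bb 0&I\\I&0\eb,\qquad V=\bb I\\0\eb,\qquad
A=\omega_0I+\bb N_\mu&G\\0&N_\mu^*\eb,
\]
where $G=G^*$ and $N_\mu$ is nilpotent of type $\mu$. Take $U=HV$,
$R^*=\bb I&S\eb$, $L=H^{-1}R$ and a real $\omega_1\ne\omega_0$.
Then~\eqref{eq:shift} preserves the structure and gives
\[
\widehat A=\omega_1I+\bb N_\mu&G+(\omega_1-\omega_0)(S+S^*)\\0&N_\mu^*\eb .
\]
The corner is an arbitrary Hermitian matrix. Hence the shift reaches exactly
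those canonical forms that have an invariant Lagrangian subspace of type $\mu$.

Each Jordan block of a nilpotent $H$-selfadjoint matrix carries a sign, and the
signed blocks determine the pair up to a change of basis~\cite{GLR}. We record
them as a \emph{signed type} $\lambda=(\lambda^+,\lambda^-)$. We call
$(\lambda,\mu,\nu)$ \emph{attainable} if a matrix of signed type $\lambda$ has
an invariant neutral subspace $\LL$ of type $\mu$ such that $\LL^\perp/\LL$ has
signed type $\nu$. The Lagrangian case is $\nu=\emptyset$. Our main results are
the following.
\begin{itemize}
\item[(a)] If $\lambda=(2\alpha,2\beta)$ and $\nu=(2\alpha',2\beta')$ have only
even parts, then $(\lambda,\mu,\nu)$ is attainable if and only if $s_\mu$ occurs
in $s_{\alpha/\alpha'}s_{\beta/\beta'}$. In the Lagrangian case this reads
$c^\mu_{\alpha\beta}>0$ (Theorem~\ref{thm:even}).
\item[(b)] If odd parts are allowed, attainability is NP-complete, already in
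the Lagrangian case and with unary input (Theorem~\ref{thm:NP}).
\end{itemize}

For Lagrangian subspaces with $\beta=\emptyset$, statement (a) gives
$\mu=\alpha$. This is the familiar rule of Riccati theory that one keeps half
of every chain~\cite{LR}. Existence and uniqueness of invariant Lagrangian
subspaces for general signs are treated by Freiling, Mehrmann and
Xu~\cite{FMX}. An analogue of (a) for eigenvalues and singular values is due to
Fomin, Fulton, Li and Poon~\cite{FFLP}. On the $p$-adic side, Shen and
Van~Peski~\cite[Theorem~1.4]{SVP} expressed the distribution of the Smith form
of $B^*PB$ through Hermitian analogues of the Littlewood--Richardson
coefficients, and asked about their combinatorics~\cite[Remark~1.3]{SVP}. For
odd $p$ we determine the support of this distribution and show that membership
in it is NP-complete.

The paper is organized as follows. Section~2 translates the problem into one on
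congruence and proves the hive theorem. Sections~3 and~4 treat even and odd
partial multiplicities. Section~5 lists open problems.

\section{The Hive Principle for Congruence}

Let $\OO$ be a discrete valuation ring with uniformizer $\pi$, valuation $v$
and fraction field $K$. Let $x\mapsto\bar x$ be an involution of $\OO$, possibly
the identity, with fixed field $K_0\subseteq K$. A \emph{norm} is an element
$g\bar g$ with $g\in K$; zero is allowed. The \emph{exponents} of a nonsingular
matrix over $K$ are the valuations of the diagonal entries of its Smith form.
We write $P\cong P'$ if $P'=Z^*PZ$ for some $Z\in\mathrm{GL}_n(\OO)$.

The main example is $\OO=\FF[[t]]$, with conjugation of the coefficients. Here
the nonzero norms are the real Laurent series of even order with positive
leading coefficient. Every nonsingular Hermitian matrix is congruent to some
$\diag(\pm t^{k_i})$, and we call the $k_i$ with their signs its \emph{signed
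exponents}. We first recall the standard passage from matrices to lattices.

\begin{Lemma}\label{lem:dict}
Let $\lambda$ have $n$ blocks. Then $(\lambda,\mu,\nu)$ is attainable if and
only if there are nonsingular $n\times n$ matrices $P=P^*$ and $B$ over
$\FF[[t]]$ such that, apart from zeros, $P$ has signed exponents $\nu$, $B$ has
exponents $\mu$, and $B^*PB$ has signed exponents $\lambda$.
\end{Lemma}

\begin{proof}
For a nondegenerate Hermitian form $h$ on $K^n$ and a lattice $\Lambda$, put
$\Lambda^\#=\{x:h(x,\Lambda)\subseteq\OO\}$. If $\Lambda\subseteq\Lambda^\#$,
the coefficient of $t^{-1}$ in $h$ is a nondegenerate form on
$\Lambda^\#/\Lambda$, for which multiplication by $t$ is selfadjoint. An entry
$\pm t^k$ of a diagonal Gram matrix of $\Lambda$ gives a Jordan block of size
$k$ and sign $\pm$. So every signed type $\lambda$ arises in this way.

The invariant subspaces are the quotients $\LL=\Lambda'/\Lambda$ with
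$\Lambda\subseteq\Lambda'\subseteq\Lambda^\#$, and
$\LL^\perp=\Lambda'^\#/\Lambda$. Thus $\LL$ is neutral exactly when
$\Lambda'\subseteq\Lambda'^\#$, and then $\LL^\perp/\LL=\Lambda'^\#/\Lambda'$.
Let $P$ be a Gram matrix of $\Lambda'$, and let $B$ express a basis of
$\Lambda$ in the chosen basis of $\Lambda'$. This gives both directions.
\hfill $\Box$
\end{proof}

Let $\TT_n=\{(i,j)\in\ZZ^2:i,j\ge0,\ i+j\le n\}$. For $f:\TT_n\to\ZZ$ and
$i+j<n$, give the horizontal and the vertical edge starting at $(i,j)$ the
\emph{values}
\[
u(i,j)=f(i+1,j)-f(i,j),\qquad w(i,j)=f(i,j+1)-f(i,j).
\]
We call $f$ a \emph{quasi-hive} if $f(0,0)=0$ and, whenever both sides are
defined,
\begin{equation}\label{eq:quasi}
\begin{aligned}
u(i,j)&\le u(i+1,j')&&\text{for }|j-j'|\le1,\\
w(i,j)&\le w(i',j+1)&&\text{for }|i-i'|\le1 .
\end{aligned}
\end{equation}
This is integral convexity in the sense of Favati and Tardella~\cite{FT}. The
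unit square with lower left corner $(i,j)$, where $i+j\le n-2$, has two
\emph{diagonal sums}. We denote their difference by
\[
\delta(i,j)=\bigl[f(i,j)+f(i+1,j+1)\bigr]-\bigl[f(i+1,j)+f(i,j+1)\bigr].
\]
Thus $\delta(i,j)=u(i,j+1)-u(i,j)=w(i+1,j)-w(i,j)$. The quasi-hives with
$\delta\ge0$ everywhere are the negatives of the integer hives of Knutson and
Tao.

Put $\theta=w-u$ and $\eta=\max\{0,-\delta\}$, with $\eta(i,j)=0$ when
$i+j=n-1$. Since $\theta(i,j)=w(i+1,j)-u(i,j+1)$, the
inequalities~\eqref{eq:quasi} can be rewritten as
\begin{equation}\label{eq:theta}
\begin{aligned}
\theta(i+1,j)+\eta(i+1,j)&\le\theta(i,j)-\eta(i,j),\\
\theta(i,j)+\eta(i,j)&\le\theta(i,j+1)-\eta(i,j+1)
\end{aligned}
\end{equation}
for $i+j\le n-2$. The \emph{boundary} $(\nu,\lambda,\gamma)$ of $f$ consists of
the three nondecreasing sequences $u(i,0)$, $w(0,j)$ and $\theta(n-1-j,j)$,
which we regard as multisets. By~\eqref{eq:theta}, every $\theta(i,j)$ lies
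between two entries of $\gamma$. Hence
\begin{equation}\label{eq:bound}
|f(i,j)-f(i+j,0)|\le n\max_k|\gamma_k| .
\end{equation}

The next theorem is the basis of the paper. Obtaining hives from valuations of
generic determinants is an idea of Speyer~\cite{Sp05} and
Kamnitzer~\cite{Kam}; here we use Gram determinants. The converse construction
is a Levinson-type recursion.

\begin{Theorem}\label{thm:hive}
Let $P,Q\in K^{n\times n}$ be nonsingular and Hermitian, and let
$\mu\in\ZZ^n$. Suppose that $\Delta:\TT_n\to K_0\setminus\{0\}$ satisfies
$\Delta(0,0)=1$ and
\begin{itemize}
\item[(a)] $f=v\circ\Delta$ is a quasi-hive;
\item[(b)] $\Delta(i+1,j)\Delta(i,j+1)-\Delta(i,j)\Delta(i+1,j+1)$ is a norm
for $i+j\le n-2$;
\item[(c)] $P\cong\diag\bigl(\Delta(i+1,0)/\Delta(i,0)\bigr)$ and
$Q\cong\diag\bigl(\Delta(0,j+1)/\Delta(0,j)\bigr)$;
\item[(d)] $\Delta(n-1-j,j+1)/\Delta(n-j,j)=b_j\bar b_j$ for $0\le j<n$, where
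the numbers $v(b_j)$ are the entries of $\mu$.
\end{itemize}
Then $B^*PB=Q$ for some $B$ with exponents $\mu$. Conversely, if $\bar\pi=\pi$
and the residue field is infinite of characteristic not $2$, then the existence
of such a $B$ implies the existence of such a $\Delta$.
\end{Theorem}

\begin{proof}
Write $h(x,y)=x^*Py$, and
\[
p(i,j)=\Delta(i+1,j)/\Delta(i,j),\qquad q(i,j)=\Delta(i,j+1)/\Delta(i,j).
\]

\emph{Construction of $B$.} We may assume that $P$ and $Q$ are the diagonal
matrices in (c). For $i+j<n$ we construct vectors $X_{ij},Y_{ij}$ with
$h(X_{ij},X_{ij})=p(i,j)$ and $h(Y_{ij},Y_{ij})=q(i,j)$. Let the $X_{i0}$ be the
standard basis. Process the rows $j=0,1,\dots$ in turn, each from right to
left, starting with $Y_{n-1-j,j}=b_jX_{n-1-j,j}$. At the square $(i,j)$, use
(b) to choose $g$ with
\[
g\bar g=p(i,j)\bigl(q(i,j)-q(i+1,j)\bigr).
\]
Put $a_{ij}=g/p(i,j)$ and $c_{ij}=\bar g/q(i,j)$, and define $Y_{ij}$ and
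$X_{i,j+1}$ by
\begin{equation}\label{eq:lev}
Y_{i+1,j}=Y_{ij}-a_{ij}X_{ij},\qquad X_{i,j+1}=X_{ij}-c_{ij}Y_{ij}.
\end{equation}
Since $X_{ij}$ and $Y_{i+1,j}$ are orthogonal, $h(X_{ij},Y_{ij})=g$. It follows
that $Y_{ij},X_{i,j+1}$ is an orthogonal basis of the plane spanned by
$X_{ij},Y_{i+1,j}$, with the required values of $h$. At the end the $Y_{0j}$
form an orthogonal basis of $K^n$. So $B=\bb Y_{00}&\cdots&Y_{0,n-1}\eb$
satisfies $B^*PB=Q$.

\emph{The exponents of $B$.} We have $2v(g)\ge u(i,j)+w(i,j)-\eta(i,j)$, whence
\[
2v(a_{ij})\ge\theta(i,j)-\eta(i,j),\qquad
2v(c_{ij})\ge-\theta(i,j)-\eta(i,j).
\]
By~\eqref{eq:theta}, $c_{ij}a_{kj}\in\OO$ for $k<i$, and $a_{kj}/b_j\in\OO$. Let
$E_j$ be the $K$-span of the $Y_{0l}$ with $l<j$. From~\eqref{eq:lev} we get
$Y_{ij}=Y_{0j}-\sum_{k<i}a_{kj}X_{kj}$, and then, by induction on $j$,
\[
X_{ij}\in X_{i0}+\sum_{k<i}\OO X_{k0}+E_j .
\]
Now take $i=n-1-j$. Then $Y_{0j}=b_jX_{ij}+\sum_{k<i}a_{kj}X_{kj}$, so there is
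a vector
\begin{equation}\label{eq:ej}
e_j\in Y_{0j}+E_j\quad\text{with}\quad
b_j^{-1}e_j\in X_{i0}+\sum_{k<i}\OO X_{k0}.
\end{equation}
The relations~\eqref{eq:theta} and~\eqref{eq:lev} are symmetric in the two
directions. Hence there is also a vector
\[
e_j'\in Y_{0j}+\sum_{l<j}\OO Y_{0l}\quad\text{with}\quad
b_j^{-1}e_j'\in X_{i0}+\sum_{k<i}KX_{k0}.
\]
The space $E_j$ is spanned by $e_0,\dots,e_{j-1}$, so by~\eqref{eq:ej} it meets
$\sum_{k<i}KX_{k0}$ only in $0$. Therefore $e_j=e_j'$. Thus the $e_j$ form a
basis of $B\OO^n$, while the $b_j^{-1}e_j$ form a basis of $\OO^n$. So $B$ has
exponents $\mu$.

\emph{The converse.} For $x_1,\dots,x_n\in\OO^n$ and
$y_1,\dots,y_n\in B\OO^n$, let $\Delta(i,j)$ be the Gram determinant of
$x_1,\dots,x_i,y_1,\dots,y_j$. The ring $\OO$ is free of rank at most two over
its fixed ring $\OO_0$, and $\Delta(i,j)$ is a nonzero polynomial in the
$\OO_0$-coordinates of the vectors. Its valuation is least possible exactly
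when a certain nonzero polynomial over the residue field of $\OO_0$ does not
vanish. This field is infinite. So we can choose the vectors to minimize all
the valuations $f(i,j)$ at once.

For $i+j=n$ we have $\Delta(i,j)=d\bar d\det P$, where $d$ is the determinant
of the $n$ vectors. The least possible $v(d)$ is the sum of the $j$ smallest
entries of $\mu$. This proves (d), and shows that the $x_k$ and the $y_k$ are
bases of their lattices.

Let $h_{ij}(x,y)$ be the value of $h$ on the projections of $x$ and $y$ onto the
orthogonal complement of $x_1,\dots,x_i,y_1,\dots,y_j$. The expression in (b)
is the norm of $\Delta(i,j)h_{ij}(x_{i+1},y_{j+1})$. Also
$p(i,j)=h_{ij}(x_{i+1},x_{i+1})$, so minimality gives
$v(h_{ij}(x,x))\ge u(i,j)$ for all $x\in\OO^n$. We claim that
\begin{equation}\label{eq:polar}
v(h_{ij}(x,x'))\ge u(i,j)\qquad\text{for all }x,x'\in\OO^n .
\end{equation}
Indeed, if $h_{ij}(x,x')\ne0$, multiply $x'$ by a unit so that
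$h_{ij}(x,x')=\pi^a$. Then
$2\pi^a=h_{ij}(x+x',x+x')-h_{ij}(x,x)-h_{ij}(x',x')$. By~\eqref{eq:polar} with
$j=0$, the Gram--Schmidt process on $x_1,\dots,x_n$ has coefficients in $\OO$.
The same holds for the $y_k$, and (c) follows.

It remains to prove (a). Let $i+j\le n-2$ and $m=\max\{u(i,j),u(i,j+1)\}$.
Choose a basis $z,z'$ of $\OO x_{i+1}+\OO x_{i+2}$ with $h_{ij}(z,y_{j+1})=0$.
Then $h_{ij}(z,\cdot)=h_{i,j+1}(z,\cdot)$, so by~\eqref{eq:polar} this
functional has valuation at least $m$ on $\OO^n$. Let $j'\in\{j,j+1\}$ with
$i+j'\le n-2$. The Gram determinant of $z,z'$ under $h_{ij'}$ has valuation at
least $m+u(i,j')$. But this valuation equals $u(i,j')+u(i+1,j')$. Hence
$u(i+1,j')\ge m$. These are the horizontal inequalities in~\eqref{eq:quasi},
and the vertical ones follow by symmetry. \hfill $\Box$
\end{proof}

We say that a quasi-hive obeys the \emph{parity rule} if, in every square whose
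diagonal sums differ, the smaller sum is even.

\begin{Corollary}\label{cor:padic}
Let $\bar\pi=\pi$ and let $2$ be a unit of $\OO$. If $P=P^*$, $B$ and $B^*PB$
have exponents $\nu$, $\mu$ and $\lambda$, then some quasi-hive with boundary
$(\nu,\lambda,2\mu)$ obeys the parity rule. If $K/K_0$ is an unramified
quadratic extension of nonarchimedean local fields, then conversely such a
quasi-hive yields such matrices.
\end{Corollary}

\begin{proof}
Replace $\OO$ by the localization of $\OO[T]$ at $(\pi)$, with $\bar T=T$. This
keeps all exponents and makes the residue field infinite. Now apply
Theorem~\ref{thm:hive}, noting that nonzero norms have even valuation. For an
unramified quadratic extension of local fields, every element of $K_0$ of even
valuation is a norm. So $\Delta=\pi^f$ satisfies (a), (b) and (d), and we define
$P$ and $Q$ by (c). \hfill $\Box$
\end{proof}

Over $\FF[[t]]$ we must also record signs. Let $s:\TT_n\to\ZZ$ vanish at the
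origin, be constant on the line $i+j=n$, and increase by $0$ or $1$ along each
edge directed to the right or upwards. Call this increment the \emph{label} of
the edge. A square is then of one of three kinds:
\begin{itemize}
\item \emph{uniform}, if all four labels agree;
\item \emph{crossing}, if the horizontal edges have one label and the vertical
edges the other;
\item \emph{free}, if the bottom and left edges have one label and the top and
right edges the other.
\end{itemize}
We call $(f,s)$ a \emph{signed hive} if $f$ is a quasi-hive with $\delta\ge0$ on
uniform squares and $\delta\le0$ on crossing squares. In its boundary
$(\nu,\lambda,\gamma)$, an entry of $\nu$ or $\lambda$ gets the sign $+$ or $-$
according as its edge has label $0$ or $1$.

\begin{Corollary}\label{cor:signed}
Let $\lambda$ have $n$ blocks. The triple $(\lambda,\mu,\nu)$ is attainable if
and only if, after padding $\mu$ with zeros and $\nu$ with suitably signed zeros
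to length $n$, there is a signed hive with boundary $(\nu,\lambda,2\mu)$ that
obeys the parity rule and in which the minimum of the diagonal sums of every
free square is even.
\end{Corollary}

\begin{proof}
Given such a signed hive, $\Delta=(-1)^st^f$ satisfies the conditions of
Theorem~\ref{thm:hive}, and Lemma~\ref{lem:dict} applies.

Conversely, take $\Delta$ from Theorem~\ref{thm:hive}. Label an edge $1$ if its
ratio $p(i,j)$ or $q(i,j)$ has negative leading coefficient, and $0$ otherwise.
Let $p,q,p',q'$ be the ratios on the bottom, left, top and right of a square.
Then $pq'=qp'$, and $pq-pq'$ is a norm. So the two paths through the square
have label sums of the same parity. These sums cannot be $0$ and $2$, since
then $pq$ would have negative and $pq'$ positive leading coefficient. Hence the
labels are the increments of a function $s$, which by (d) is constant on
$i+j=n$.

The leading coefficients of $pq$ and $pq'$ are both positive in a uniform
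square, which forces $\delta\ge0$. They are both negative in a crossing square,
which forces $\delta\le0$. In a free square they have opposite signs and cannot
cancel in $pq-pq'$. The parity conditions follow. \hfill $\Box$
\end{proof}

\begin{example}
Let $n=2$ and $1\le r\le k$. Put $f(0,1)=r$, $f(0,2)=2k$ and $f=0$ elsewhere.
Put $s(0,0)=s(1,0)=0$ and $s=1$ elsewhere. This signed hive shows that a shift
which keeps one chain of length $k$ can produce two blocks of sizes $2k-r$ and
$r$. So the list in~\cite[Theorem~3.2]{CL}, which has only the types $(2k)$ and
$(k,k)$, has to be enlarged. For instance, if $J_2$ is the nilpotent Jordan
block of size two, then
$\left[\begin{smallmatrix}J_2&I\\0&J_2\end{smallmatrix}\right]$ has type $(3,1)$.
\end{example}

\section{Eigenvalue with Even Partial Multiplicities}

The inequalities that define a signed hive depend on $s$, and there are
exponentially many choices for $s$. We remove this dependence by showing that
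the negative boundary values can be translated relative to the positive ones.
The local changes of $s$ used below are modelled on the changes of section in
the octahedron recurrence of Henriques and Kamnitzer~\cite{HK}; see also
Speyer's skeps~\cite{Sp26}. In our argument these changes leave $f$ fixed.

\begin{Lemma}\label{lem:translate}
If there is a signed hive with boundary $(\nu,\lambda,\gamma)$, then there is
one whose boundary is obtained by adding $1$ to all entries of $\nu^-$ and
$\lambda^-$. The same holds for subtracting $1$.
\end{Lemma}

\begin{proof}
Fix $f$. Among all $s$ for which $(f,s)$ is a signed hive with the given
boundary, choose one with the least sum of values. We claim that $(f+s,s)$ is a
signed hive.

Adding $s$ raises the value of each edge by its label. It changes neither
$\gamma$ nor the number $\delta$ of a uniform or crossing square. So the claim
can fail only if some inequality in~\eqref{eq:quasi} is an equality whose left
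side has label $1$ and whose right side has label $0$. By symmetry it suffices
to exclude this for horizontal edges.

The \emph{height} $2s(i,j)-i-j$ changes by $\pm1$ along every edge. Let $x,x'$
be vertically adjacent vertices with $i\ge1$, and let $x'$ have the greater
height. Two facts follow from the definitions.
\begin{itemize}
\item[(i)] If the edge to the left of $x$ has label $1$, so does the edge to
the left of $x'$. If the edge to the right of $x$ has label $0$, then $x'$ has
an edge to its right, and it has label $0$. (If $x'$ lay on $i+j=n$, it would
have the same height as the right neighbour of $x$, which is lower than $x$.)
\item[(ii)] Consider a square with side $xx'$. It is uniform or crossing
exactly when its horizontal edges have the same label. In that case the
condition on $\delta$ says that, in passing from the row of $x$ to the row of
$x'$, the value does not decrease if the label is $1$, and does not increase if
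the label is $0$.
\end{itemize}
Call a vertex \emph{bad} if its left edge has label $1$, its right edge has
label $0$, and the two values are equal.

Suppose that $u(i,j)=u(i+1,j')$ with labels $1$ and $0$. If $j=j'$, we have a
bad vertex. Otherwise consider whichever of $(i+1,j)$ and $(i+1,j')$ has the
greater height. By (i) and (ii), its left edge has label $1$ and value at least
$u(i,j)$, and its right edge has label $0$ and value at most $u(i,j)$.
By~\eqref{eq:quasi} the two values are equal, so this vertex is bad. The same
argument shows that a vertical neighbour of a bad vertex is bad if it has
greater height. Hence a bad vertex $x$ of greatest height is a strict local
maximum of the height.

Decrease $s(x)$ by one. All labels stay in $\{0,1\}$. The vertex $x$ lies
neither on $i=0$ nor on $i+j=n$. If it lies on $j=0$, two equal boundary values
exchange their labels. So the boundary is unchanged. Now the vertical
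neighbours of $x$ have greater height than $x$. The left edge of $x$ has label
$0$, its right edge has label $1$, and both have the same value $a$.
By~\eqref{eq:quasi}, the left edge of a vertical neighbour has value at most
$a$, and its right edge has value at least $a$. By (ii), all squares at $x$
satisfy their conditions. This contradicts the choice of $s$ and proves the
claim.

For subtraction, exchange the labels by replacing $s$ with $i+j-s$, apply the
first part, exchange the labels again, and subtract $i+j$ from $f$.
\hfill $\Box$
\end{proof}

We shall use the hive rule of~\cite{KT} in the following form: the number of
quasi-hives with $\delta\ge0$ everywhere and boundary $(\nu,\lambda,\gamma)$ is
$c^\lambda_{\nu\gamma}$. Negating a hive dualizes its three weights, which does
not change this coefficient.

\begin{Lemma}\label{lem:LR}
Let $\nu,\lambda,\gamma$ each have $n$ nonnegative integer entries, and let
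$\nu^+$ and $\lambda^+$ both have $m$ entries. A signed hive with boundary
$(\nu,\lambda,\gamma)$ exists if and only if $s_\gamma$ occurs in
$s_{\lambda^+/\nu^+}\,s_{\lambda^-/\nu^-}$.
\end{Lemma}

\begin{proof}
Let $\nu_N$ and $\lambda_N$ arise by adding $N$ to the entries of $\nu^-$ and
$\lambda^-$. For large $N$ the two parts of the skew shape share no row or
column, so
\begin{equation}\label{eq:disc}
s_{\lambda^+/\nu^+}\,s_{\lambda^-/\nu^-}=s_{\lambda_N/\nu_N}
=\sum_\gamma c^{\lambda_N}_{\nu_N\gamma}s_\gamma .
\end{equation}
(Both sides vanish if a containment fails.) By Lemma~\ref{lem:translate}, it
suffices to show for large $N$ that a signed hive with boundary
$(\nu_N,\lambda_N,\gamma)$ exists if and only if
$c^{\lambda_N}_{\nu_N\gamma}>0$.

If the coefficient is positive, take $f$ with $\delta\ge0$ everywhere and
$s=\max\{0,i+j-m\}$. There are no crossing squares, so $(f,s)$ is a signed hive.

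Conversely, let $(f,s)$ be given. We show that $\delta\ge0$ everywhere. If $m=0$
or $m=n$, all squares are uniform. Otherwise $s(m,0)=0$, and
$u(m,0)-u(m-1,0)$ tends to infinity with $N$. By~\eqref{eq:bound}, for large $N$
every square with $i+j=m-1$ has $\delta>0$, so it is not crossing. Since
$s(i+1,j)\ne s(i,j+1)$ only in crossing squares, $s$ vanishes on the line
$i+j=m$. As $s=n-m$ on $i+j=n$, it follows that $s=\max\{0,i+j-m\}$. Hence all
remaining squares are uniform. \hfill $\Box$
\end{proof}

\begin{Theorem}\label{thm:even}
Let $\FF$ be $\RR$ or $\CC$, and let $\lambda=(2\alpha,2\beta)$ and
$\nu=(2\alpha',2\beta')$ be signed types with even parts. Then
$(\lambda,\mu,\nu)$ is attainable if and only if
\begin{equation}\label{eq:main}
s_\mu\ \text{ occurs in }\ s_{\alpha/\alpha'}\,s_{\beta/\beta'} .
\end{equation}
This can be decided in time polynomial in the binary length of the data. In
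particular, an invariant Lagrangian subspace of type $\mu$ exists if and only
if $c^\mu_{\alpha\beta}>0$, that is, if and only if $(\alpha,\beta,\mu)$
satisfies Horn's conditions.
\end{Theorem}

\begin{proof}
If the triple is attainable, Corollary~\ref{cor:signed} and Lemma~\ref{lem:LR}
show that $s_{2\mu}$ occurs in $s_{2\alpha/2\alpha'}s_{2\beta/2\beta'}$. Write
this as the positivity of one Littlewood--Richardson coefficient,
using~\eqref{eq:disc} with $N$ even. Saturation gives~\eqref{eq:main}.

Conversely, assume~\eqref{eq:main}. Then $\alpha'\subseteq\alpha$,
$\beta'\subseteq\beta$, and $\mu$ has at most as many parts as $\lambda$. After
padding with zeros, Lemma~\ref{lem:LR} gives a signed hive $(f,s)$ with boundary
$((\alpha',\beta'),(\alpha,\beta),\mu)$. All diagonal sums of $(2f,s)$ are even,
so Corollary~\ref{cor:signed} applies. The statement on complexity follows
from~\eqref{eq:disc} and~\cite{DM}. \hfill $\Box$
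\end{proof}

The proof also gives a necessary condition for arbitrary block sizes.

\begin{Corollary}\label{cor:double}
If $(\lambda,\mu,\nu)$ is attainable, then $s_{2\mu}$ occurs in
$s_{\lambda^+/\nu^+}s_{\lambda^-/\nu^-}$. The latter condition holds if and
only if $(2\lambda,2\mu,2\nu)$ is attainable.
\end{Corollary}

\begin{proof}
Use Corollary~\ref{cor:signed} and Lemma~\ref{lem:LR} for the first statement,
and Theorem~\ref{thm:even} for the second. \hfill $\Box$
\end{proof}

The eigenvalue zero of a real Hamiltonian matrix carries an additional real
structure. For even blocks this imposes no further restriction.

\begin{Corollary}\label{cor:real}
Every triple satisfying~\eqref{eq:main} is attained by $-\mathrm i\mathcal H$
for a real nilpotent Hamiltonian matrix $\mathcal H$, with a subspace $\LL$
spanned by real vectors.
\end{Corollary}

\begin{proof}
Apply the first part of Theorem~\ref{thm:hive} to $\Delta=(-1)^st^{2f}$ over the
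ring $\RR[[\mathrm it]]\subset\CC[[t]]$. Each nonzero expression in (b) and (d)
has the form $t^{2a}y^2$ with $y\in\RR[[t^2]]$, and so is the norm of
$(\mathrm it)^ay$. Thus the lattices in Lemma~\ref{lem:dict} are defined over
$\RR[[\mathrm it]]$. This gives real forms of $\Lambda^\#/\Lambda$ and $\LL$. On
the former, the Hermitian form is purely imaginary, so it is $\mathrm i$ times
a real symplectic form. Multiplication by $\mathrm it$ is a real Hamiltonian
operator for that form. \hfill $\Box$
\end{proof}

\begin{example}
Suppose that the Hamiltonian matrix of a Riccati equation has, at an imaginary
eigenvalue, two positive blocks of sizes $4,2$ and two negative blocks of sizes
$4,2$. Then $\alpha=\beta=(2,1)$. The invariant Lagrangian subspaces of the root
subspace have exactly the types
\begin{gather*}
(4,2),\quad(4,1,1),\quad(3,3),\quad(3,2,1),\\
(3,1,1,1),\quad(2,2,2),\quad(2,2,1,1).
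\end{gather*}
The closed-loop matrix of any Hermitian solution has one of these types at that
eigenvalue. No definiteness or controllability is assumed. The first halves of
the four chains give the last type.
\end{example}

\section{Eigenvalue with Odd Partial Multiplicities}

We now allow blocks of both parities. The parity rule can then force a choice
between two distant alternatives. In this section $\OO$ is complete,
$\bar\pi=\pi$ and $2$ is a unit, so that $1\pm\pi$ are squares in $K_0$.

\begin{Lemma}\label{lem:switch}
For an integer $c\ge1$, let
\[
P_c=\diag(\pi^{1-2c},\,1,\,-\pi^{2c-1}),\qquad
Q_c=\diag(\pi^{-2c},\,-1,\,\pi^{2c}).
\]
\begin{itemize}
\item[(a)] The equation $B^*P_cB=Q_c$ has a solution with exponents
$(-c,-c,2c)$ and a solution with exponents $(-2c,c,c)$.
\item[(b)] Let $P=P^*$ and $B^*PB$ have the same exponents as $P_c$ and $Q_c$,
respectively. Then the exponents $\mu_1\le\mu_2\le\mu_3$ of $B$ satisfy
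$\mu_3\ge2c$ or $\mu_1\le-2c$. Consequently $\sum\mu_i^2\ge6c^2$, with equality
only for the two triples in (a).
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Apply Theorem~\ref{thm:hive} with $n=2$, $\Delta(1,0)=\pi^{1-2c}$ and
$\Delta(2,0)=-1$. For $(\Delta(0,1),\Delta(1,1),\Delta(0,2))$ take
\[
(-1,\,-\pi^{-2c},\,-\pi^{2c})\qquad\text{or}\qquad
(\pi^{-2c},\,-\pi^{-4c},\,-\pi^{-2c}).
\]
Both choices give quasi-hives. The expression in condition (b) of that theorem
is $\pi^{-2c}(1-\pi)$ or $\pi^{-4c}(1+\pi)$, which is a norm. So
$\diag(\pi^{1-2c},-\pi^{2c-1})$ is carried to $\diag(-1,\pi^{2c})$ with
exponents $(-c,2c)$, and to $\diag(\pi^{-2c},-1)$ with exponents $(-2c,c)$.
Multiply the remaining coordinate by $\pi^{-c}$ or $\pi^c$, respectively.

(b) Comparing determinants gives $\sum\mu_i=0$. The quasi-hive of
Corollary~\ref{cor:padic} has
\begin{gather*}
f(1,0)=f(2,0)=1-2c,\qquad f(0,1)=f(0,2)=-2c,\\
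f(2,1)=2\mu_1,\qquad f(1,2)=-2\mu_3 .
\end{gather*}
Put $x=f(1,1)$. By the parity rule, an odd diagonal sum is at least the other
diagonal sum of its square. The square $(0,0)$ thus gives $x\le1-4c$, with
equality if $x$ is odd.

If $x$ is odd, the square $(0,1)$ gives $-2c-2\mu_3\le x-2c=1-6c$, so
$\mu_3\ge2c$. If $x$ is even, the square $(1,0)$ gives
$1-2c+2\mu_1\le1-2c+x$, so $\mu_1\le-2c$. Finally,
$\sum\mu_i^2\ge\frac32\mu_k^2$ for each $k$, with equality only if the other two
entries are equal. \hfill $\Box$
\end{proof}

\begin{example}\label{ex:fail}
Let $\lambda^+=(8,4)$, $\lambda^-=(6)$, $\nu^+=(2,1)$ and $\nu^-=(3)$. These are
the signed exponents of $t^6Q_1$ and $t^2P_1$. By Lemma~\ref{lem:switch}, the
types $\mu=(4,1,1)$ and $\mu=(3,3)$ are attainable, but $\mu=(3,2,1)$ is not.
Yet $s_{(6,4,2)}$ occurs in $s_{(6,3)}s_{(3)}$, and hence in
$s_{(8,4)/(2,1)}s_{(6)/(3)}$. By Corollary~\ref{cor:double}, the last triple
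becomes attainable when all sizes are doubled. So saturation fails.
\end{example}

We next show that many such choices encode a hard problem. Represent a multiset
$\{a_1,a_2,\dots\}$ by the polynomial $\sum z^{a_i}$. Adding $p+2c$ to the two
triples of Lemma~\ref{lem:switch} gives the multisets $2z^{p+c}+z^{p+4c}$ and
$z^p+2z^{p+3c}$. Their difference is
\[
D_{p,c}=-z^p+2z^{p+c}-2z^{p+3c}+z^{p+4c}=z^p(z^c-1)^3(z^c+1).
\]

\begin{Lemma}\label{lem:cover}
The following problem is NP-hard with all numbers written in unary. Given
integers $p_k\ge0$ and $c_k\ge1$ for $1\le k\le m$, and $T\in\ZZ[z]$ divisible
by $(z-1)^3$, decide whether
\begin{equation}\label{eq:choice}
\sum_kx_kD_{p_k,c_k}=T\qquad\text{for some }x\in\{0,1\}^m .
\end{equation}
\end{Lemma}

\begin{proof}
We reduce from exact cover by $3$-sets~\cite{GJ}, with a ground set of $3\kappa$
elements. Form a directed graph with a source, a sink, a node for each element,
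and two nodes $a_S,a_S'$ for each given set $S$. Draw one arc from the source to
$a_S$ and two arcs from $a_S$ to $a_S'$. Draw one arc from $a_S'$ to the sink and
one to each element of $S$. For $0$--$1$ values on the arcs, impose at each node
$y$ the equation
\begin{equation}\label{eq:flow}
2\,\mathrm{inflow}(y)-\mathrm{outflow}(y)=b_y .
\end{equation}
Here $b_y$ is $-\kappa$ at the source, $2\kappa$ at the sink, $2$ at each element
and $0$ elsewhere. The equations at $a_S$ and $a_S'$ force the seven arcs
belonging to $S$ to have the same value. So the solutions correspond to the
exact covers.

Let $\ell$ be the number of nodes. Identify the nodes with distinct integers:
the source is $0$, the $a_S$ lie in $[10\ell,11\ell]$, the $a_S'$ in
$[15\ell,16\ell]$, and the other nodes in $[18\ell,19\ell]$. For an arc $e$ from
$p$ to $p'$ take the pair $(p,p'-p)$, with polynomial $D_e$. It equals
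$-z^p+2z^{p'}$ plus terms with exponents in $[22\ell,76\ell]$. Put
$b=\sum b_yz^y$. Then~\eqref{eq:flow} says that
\begin{equation}\label{eq:low}
\sum_ex_eD_e\equiv b\pmod{z^{20\ell}}.
\end{equation}

It remains to absorb the terms of higher degree. The polynomial
$d=(z-1)^3(z+1)$ divides every $D_{p,c}$, and $z$ is invertible in
$\ZZ[z]/(d)$. Choose $r=z^{20\ell}r_0$ with $r_0\in\ZZ[z]$ of degree at most $3$
such that $d$ divides $b+r$. The remainder of $z^{\pm j}$ modulo $d$ has
coefficients $O(j^2)$, so the coefficients of $r$ are polynomially bounded.

If~\eqref{eq:low} holds, then $b+r-\sum x_eD_e$ is divisible by $z^{20\ell}d$
and has degree at most $76\ell$. Hence it equals
$\sum_{j=20\ell}^{76\ell}y_jD_{j,1}$ with integers $y_j$. The $j$th Taylor
coefficient of $1/d$ has modulus at most $(j+1)^2$. Therefore
\[
|y_j|\le Y:=(76\ell+1)^2\bigl(\|b+r\|_1+6\,\#\{\text{arcs}\}\bigr),
\]
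where $\|\cdot\|_1$ is the sum of the moduli of the coefficients. Add $2Y$
copies of the pair $(j,1)$ for each $j\in[20\ell,76\ell]$, and set
$T=b+r+Y\sum_jD_{j,1}$. A solution of~\eqref{eq:low} extends to one
of~\eqref{eq:choice} by selecting $Y+y_j$ copies of $(j,1)$. Conversely,
\eqref{eq:choice} implies~\eqref{eq:low}. All numbers are polynomially bounded.
\hfill $\Box$
\end{proof}

\begin{Theorem}\label{thm:NP}
The following problems are NP-complete, with the input in unary or in binary.
\begin{itemize}
\item[(a)] For $\FF=\RR$ or $\CC$: given $\lambda$ and $\mu$, decide whether a
nilpotent $H$-selfadjoint matrix of signed type $\lambda$ has an invariant
Lagrangian subspace of type $\mu$.
\item[(b)] For a fixed unramified quadratic extension of local fields of odd
residue characteristic: given $\nu,\mu,\lambda\in\ZZ^n$, decide whether they are
the exponents of some matrices $P=P^*$, $B$ and $B^*PB$.
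\end{itemize}
\end{Theorem}

\begin{proof}
Corollaries~\ref{cor:signed} and~\ref{cor:padic} provide certificates, which
have polynomial size by~\eqref{eq:bound}. For hardness, take an instance of
Lemma~\ref{lem:cover}. Let $\mu$ be the multiset represented by
\[
T+\sum_k\bigl(z^{p_k}+2z^{p_k+3c_k}\bigr).
\]
If a coefficient is negative, then~\eqref{eq:choice} is unsolvable and we output
a fixed negative instance. Otherwise, since $(z-1)^3$ divides $T$, the multiset
$\mu$ has $n=3m$ entries and
\begin{equation}\label{eq:squares}
\sum_i\mu_i^2=\sum_k\bigl(3(p_k+2c_k)^2+6c_k^2\bigr).
\end{equation}
The matrices $P^{(k)}=\pi^{2c_k}P_{c_k}$ and $Q^{(k)}=\pi^{2p_k+6c_k}Q_{c_k}$
have entries in $\OO$. Choose an even $N$ of polynomial size such that $N/2$
exceeds all the numbers $v(\det P^{(k)})+2|\mu|$ and $v(\det Q^{(k)})$. Put
\[
P=\bigoplus_{k=1}^m\pi^{kN}P^{(k)},\qquad Q=\bigoplus_{k=1}^m\pi^{kN}Q^{(k)},
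\]
and let $\nu$ and $\lambda$ be their exponents.

\emph{Step 1.} If~\eqref{eq:choice} is solvable, then $B^*PB=Q$ for some $B$ with
exponents $\mu$. Indeed, take the direct sum of the solutions from
Lemma~\ref{lem:switch}(a), chosen according to $x_k$ and multiplied by
$\pi^{p_k+2c_k}$.

\emph{Step 2.} Suppose that some $P'=P'^*$, $B$ and $B^*P'B$ have exponents
$\nu$, $\mu$ and $\lambda$. We show that~\eqref{eq:choice} is solvable. After a
congruence we may assume that $P'$ is diagonal, so that
$P'=\bigoplus\pi^{kN}P'_k$, where $P'_k$ has the exponents of $P^{(k)}$. After
column operations over $\OO$ we may assume that $B$ is block lower triangular
with $3\times3$ blocks. Its entries lie in $\OO$. The exponents of
$W_k=B_{kk}^*P'_kB_{kk}$ lie in $[0,N/2)$, and the blocks of $G=B^*P'B$ satisfy
\begin{equation}\label{eq:graded}
G_{kl}\equiv0\ \bmod{\pi^{\max(k,l)N}},\qquad
G_{kk}\equiv\pi^{kN}W_k\ \bmod{\pi^{kN+N/2}}.
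\end{equation}
Apply block Gaussian elimination. At the pivot $G_{jj}$, the multipliers
$G_{jj}^{-1}G_{jl}$ with $l>j$ have entries in $\OO$. For $k,l>j$ the correction
$G_{kj}G_{jj}^{-1}G_{jl}$ has valuation at least
\[
(k+l-j)N-N/2\ \ge\ \max(k,l)N+N/2 .
\]
So~\eqref{eq:graded} persists, and $G$ has the exponents of
$\bigoplus\pi^{kN}W_k$. Hence $W_k$ has the exponents of $Q^{(k)}$.

Let $\mu'$ be the union of the exponents of the blocks $B_{kk}$. By
Lemma~\ref{lem:switch}(b) and~\eqref{eq:squares},
$\sum\mu_i'^2\ge\sum\mu_i^2$. On the other hand, a product of minors of the
diagonal blocks is a minor of $B$. So for every $r$, the $r$ smallest entries of
$\mu$ have sum at most that of the $r$ smallest entries of $\mu'$, with equality
for $r=n$. Thus $\mu$ majorizes $\mu'$. Since the square function is strictly
convex, $\mu=\mu'$. Equality therefore holds in Lemma~\ref{lem:switch}(b) for
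every block, and the triples that occur give a solution of~\eqref{eq:choice}.
Steps 1 and 2 prove (b).

\emph{Step 3.} For (a), let $\OO=\FF[[t]]$ and $\pi=t$, and let $M=1+\max\nu_i$.
Let $\tilde\lambda$ be the signed exponents of
\[
(-t^MP^{-1})\oplus t^{M+2}Q,
\]
and let $\tilde\mu$ have the $n$ parts $\mu_i+M+1$. We claim that
$(\tilde\lambda,\tilde\mu,\emptyset)$ is attainable if and only
if~\eqref{eq:choice} is solvable.

If $B$ is as in Step 1, put $\tilde B=I_n\oplus t^{M+1}B$. Block elimination
gives
\[
\tilde B^*\bb-t^MP^{-1}&I\\I&0\eb\tilde B\ \cong\ (-t^MP^{-1})\oplus t^{M+2}Q .
\]
The middle factor lies in $\mathrm{GL}_{2n}(\OO)$, so Lemma~\ref{lem:dict}
applies.

Conversely, let the triple be attainable, and put $D=\diag(t^{\tilde\mu_i})$. By
Lemma~\ref{lem:dict} and the Smith form, there is a Hermitian
$Z\in\mathrm{GL}_{2n}(\OO)$ such that $G=(I_n\oplus D)Z(I_n\oplus D)$ has the
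exponents $M-\nu_i$ and $M+2+\lambda_i$. Since $G\equiv Z_{11}\oplus0$ modulo
$t^{M+1}$, the block $Z_{11}$ has the exponents $M-\nu_i$. Hence
$Z_{11}^{-1}Z_{12}D$ has entries in $\OO$, and
\[
G\cong Z_{11}\oplus DSD,\qquad S=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}.
\]
The matrices $Z_{11}$ and $S^{-1}=(Z^{-1})_{22}$ have the same exponents,
because both cokernels are isomorphic to
$\OO^{2n}/\bigl(Z(\OO^n\oplus0)+(0\oplus\OO^n)\bigr)$. So $P'=t^MS$ and
$B=t^{-M-1}D$ have exponents $\nu$ and $\mu$, and $B^*P'B=t^{-M-2}DSD$ has
exponents $\lambda$. Step 2 shows that~\eqref{eq:choice} is solvable.
\hfill $\Box$
\end{proof}

Since the block sizes are polynomially bounded, the hardness in (a) persists
when the two matrices are written out in canonical form. Step 2 uses no signs,
so it also persists when only the block sizes are prescribed and the signs may
be chosen freely.

\section{Conclusions and Open Problems}

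We have described the canonical forms reached by a structure-preserving shift
between real eigenvalues of an $H$-selfadjoint matrix, or between imaginary
eigenvalues of a complex Hamiltonian matrix. If the shifted matrix has only
even blocks, the answer is given by Horn's conditions, with the two signs in the
role of the two summands. If odd blocks are allowed, the hive criterion still
applies, but no criterion can be checked in polynomial time unless
$\mathrm P=\mathrm{NP}$. This is in contrast with Theorem~\ref{thm:GK}.

Some cases remain open. Corollary~\ref{cor:real} does not cover odd blocks at
the eigenvalue zero of a real Hamiltonian matrix. There the involution does not
fix a uniformizer, and the lattices need not have orthogonal bases. For finite
residue fields we have settled the unramified Hermitian case in odd
characteristic, but not the symmetric case or characteristic two. Finally, our
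reduction uses an unbounded number of odd blocks, and we do not know whether
attainability can be decided in polynomial time when this number is fixed.

\end{document}
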